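\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Pk}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\title{A critical dimension for the long time behavior\\ of monotone mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents
\bigskip

\begin{abstract}
We consider second order mean field games on $\T^d$ under the assumptions of Cardaliaguet and Porretta: the Hamiltonian is uniformly convex with quadratic growth, and the coupling $F$ is smoothing and monotone. Solutions are known to approach the ergodic state exponentially fast. We ask how this convergence, measured in relative entropy, depends on $F$ once the ergodic state is fixed. We prove that the exponential rate can be taken independent of $F$ in every dimension. If $d\le3$, the waiting time before the decay starts is also bounded independently of $F$ and of the initial and terminal data. For couplings with $|D^2_{xx}F|\le K$, this time is at most of order $\log K$ if $d=4$ and of order $K^{(d-4)/(2d+8)}$ if $d\ge5$. Both orders are attained, for the quadratic Hamiltonian and the uniform ergodic state, by the flow of the ergodic master equation.
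\end{abstract}

On the torus $\T^d=\R^d/\Z^d$, consider the mean field game (MFG) system
\begin{equation}\label{MFG}
\left\{\begin{array}{ll}
-\partial_tu-\Delta u+H(x,Du)=F(x,m(t))&\text{in }(0,T)\times\T^d,\\
\partial_tm-\Delta m-\dive(mH_p(x,Du))=0&\text{in }(0,T)\times\T^d.
\end{array}\right.
\end{equation}
We write $(u^T,m^T)$ for the solution with $m^T(0)=m_0$ and $u^T(T)=G(\cdot,m^T(T))$. In the theory of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, $m(t)$ is the distribution of a large population and $u$ is the optimal cost of one of its members. The Hamiltonian is uniformly convex in $p$. The coupling is smoothing and monotone, which means that
\begin{equation}\label{mono}
\int_{\T^d}(F(x,m)-F(x,m'))\,d(m-m')\ge0
\end{equation}
for all probability measures $m,m'$.

For large $T$, solutions spend most of the time near the solution $(\bar\lambda,\bar u,\bar m)$ of the ergodic system
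\begin{equation}\label{ergo}
\left\{\begin{array}{l}
\bar\lambda-\Delta\bar u+H(x,D\bar u)=F(x,\bar m),\\
-\Delta\bar m-\dive(\bar mH_p(x,D\bar u))=0,\qquad \int\bar m=1,\quad\int\bar u=0.
\end{array}\right.
\end{equation}
This turnpike property was established in \cite{CLLP1,CLLP2} for quadratic Hamiltonians. For uniformly convex ones, Cardaliaguet and Porretta \cite[Theorem 2.6]{CP} obtained
\begin{equation}\label{CPest}
\|m^T(t)-\bar m\|_{C^\alpha}+\|Du^T(t)-D\bar u\|_{C^{1+\alpha}}\le C\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big),\qquad t\in[1,T].
\end{equation}
They deduced the long time behavior of the solution $U$ of the master equation \cite{CDLL}, which satisfies $u^T(t,x)=U(t-T,x,m^T(t))$. Namely, as $t\to-\infty$, $U(t)+\bar\lambda t$ converges to a solution $\chi$ of an ergodic master equation. Correspondingly, $m^T$ converges to the solution of
\begin{equation}\label{flow}
\partial_tm-\Delta m-\dive\big(mH_p(x,D_x\chi(x,m(t)))\big)=0,\qquad m(0)=m_0,
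\end{equation}
which we call the \emph{ergodic flow}.

Estimates of the form \eqref{CPest} are now available for local and mildly non-monotone couplings \cite{Po,CiP}, for fractional diffusions \cite{EJP} and with a common noise \cite{CMY}. Explicit rates are given in \cite{CZ} for strongly monotone local couplings and in \cite{CCDE} for small interactions, and a local result without monotonicity is proved in \cite{CD}. To our knowledge, the constants in these results all depend on the coupling, either directly or through bounds on $Du$ and $m$. In \cite{CP} the rate comes from a compactness argument.

In this paper we ask whether this dependence is real: \emph{for how long can a monotone interaction keep the population away from its ergodic state?} The constants must depend on $\bar m$, because already without interaction a double well makes the Fokker--Planck equation metastable. So we fix $H$ and $(\bar u,\bar m)$. This prescribes $F(\cdot,\bar m)$ up to a constant and leaves the rest of the coupling free, in size as well as in shape.

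The answer depends on the dimension. For $K\ge2$, set
\begin{equation}\label{tau}
\tau_d(K)=\begin{cases}1&\text{if }d\le3,\\ \log K&\text{if }d=4,\\ K^{\frac{d-4}{2d+8}}&\text{if }d\ge5.\end{cases}
\end{equation}
Our first main result (Theorem \ref{thm.upper}) holds under the assumptions of \cite{CP} on $H$ and $F$. It states that, if $|D^2_{xx}F|\le K$, every solution of \eqref{MFG} satisfies the relative entropy estimate
$$
\Ent(m(t)|\bar m)\le e^{-\gamma(t-T_*)}+e^{-\gamma(T-T_*-t)}\quad\text{for }t\in[T_*,T-T_*],\qquad T_*=C\tau_d(K),
$$
together with a similar $L^2$ estimate for $Du-D\bar u$. Here $\gamma$ and $C$ depend only on $d$, $H$ and $(\bar u,\bar m)$, and nothing is assumed on the initial or terminal data. The norms are weaker than in \eqref{CPest}. In exchange, the rate does not depend on the coupling, and for $d\le3$ no constant does. We also obtain, with the same uniformity, the convergence of the feedback $D_xU$ to $D_x\chi$ along equilibria (Corollary \ref{cor.master}).

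Our second main result (Theorems \ref{thm.five} and \ref{thm.four}) is that $\tau_d$ is sharp. Let $d\ge4$ and $H=\frac12|p|^2$. For every large $K$ we build a smooth monotone coupling, with $|D^2_{xx}F|\le K$ and $\bar m=1$, and an initial measure whose ergodic flow stays at a fixed distance from $\bar m$ up to time $c\,\tau_d(K)$. For this Hamiltonian and this ergodic state, therefore, \emph{the relaxation time is bounded over all smooth monotone couplings if and only if $d\le3$}.

A heuristic computation explains the role of dimension four. Suppose that the population starts in a ball of radius $\ep$, and that a congestion charge keeps the density of order one in a shell around this ball. Holding the crowd together against the noise costs $\ep^{-2}$ per unit time. Evacuating it through the shell in time $h$ costs $\ep^{2-d}/h$, since the ball has capacity $\ep^{d-2}$. The sum is smallest for $h=\ep^{(4-d)/2}$, which is large when $d\ge5$. When $d=4$, one ball holds the crowd for a time of order one at every scale. A long delay can then be produced by using many scales one after the other.

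Let us describe the proofs. For the upper bound we add the relative entropy to a multiple of the Lasry--Lions product $\int(u-\bar u)(m-\bar m)$. Differential inequalities for this product go back to \cite{CLLP1}, and a related functional containing the entropy appears in \cite{TC} for mean field control. The main point here is to bound the functional by its dissipation without any pointwise bound on $m$ (Proposition \ref{prop.key}). For $d\le3$ the bound is sublinear, so that the functional forgets its boundary values in a fixed time. For $d\ge4$ we also need semiconcavity. Similar questions arise for the forward equations of mean field Langevin type: see \cite{CCF} for global rates under convexity, and \cite{WC} for local rates governed by the stationary measure.

For $d\ge5$, the lower bound makes the above computation rigorous. For $d=4$ we first design a trajectory and then find a coupling which produces it approximately, by extension of monotone operators. Choosing the dynamics before the cost is a classical device in growth theory \cite{BM}.

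Section \ref{sec.prelim} contains the assumptions and two preliminary estimates. The upper bound and its consequence for the master equation are proved in Section \ref{sec.upper}. The lower bounds are in Section \ref{sec.five} for $d\ge5$ and in Section \ref{sec.four} for $d=4$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, assumptions and preliminary estimates}\label{sec.prelim}

\subsection{Notation and assumptions}

Let $\Pk$ be the set of probability measures on $\T^d$, with the Monge--Kantorovich distance. We identify a measure with its density, so that $1$ is the Lebesgue measure. Integrals without a domain are taken over the space variable, and $B_r$ is the ball of radius $r$ centered at $0$. For positive densities $m,m'$ we set
$$
\Ent(m|m')=\int m\log\frac m{m'},\qquad I(m|m')=\int m\Big|D\log\frac m{m'}\Big|^2 .
$$
We recall Pinsker's inequality $\|m-m'\|_{L^1}^2\le2\Ent(m|m')$.

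\medskip
\noindent{\bf Assumptions.} We fix $\Lambda\ge1$ and assume the following.
\begin{itemize}
\item[(H)] $H$ is smooth and $\Lambda^{-1}I_d\le H_{pp}\le\Lambda I_d$. Moreover, for some $\theta\in(0,1)$ and $C_H>0$,
\begin{equation}\label{Htheta}
|H_{xx}(x,p)|\le C_H(1+|p|)^{1+\theta},\qquad|H_{xp}(x,p)|\le C_H(1+|p|)^\theta .
\end{equation}
\item[(F)] $F$ satisfies \eqref{mono} and is $C^1$ in $m$ in the sense of \cite{CDLL}. For each $\alpha\in(0,1)$, the maps $F(\cdot,m)$ and $\frac{\delta F}{\delta m}(\cdot,m,\cdot)$ are bounded in $C^{2+\alpha}$ in all space variables, uniformly in $m$, and the latter is Lipschitz in $m$ for this norm. We call such a coupling \emph{admissible}, and we set
$$K(F)=\sup_{m\in\Pk}\|D^2_{xx}F(\cdot,m)\|_\infty .$$
\item[(M)] The solution of \eqref{ergo} satisfies $\Lambda^{-1}\le\bar m\le\Lambda$.
\end{itemize}
Conditions (H) and (F) are those of \cite{CP}, except that $H$ is taken smooth for convenience. Since $\bar m$ is continuous and positive, (M) only gives a name to its bounds. It implies that $\bar m$ satisfies the Poincar\'e and Sobolev inequalities, and the logarithmic Sobolev inequality
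\begin{equation}\label{LSI}
\Ent(m|\bar m)\le C\,I(m|\bar m),
\end{equation}
with constants depending only on $d$ and $\Lambda$ (see \cite{BGL}).

By a \emph{solution} of \eqref{MFG} we mean a classical solution in the open cylinder, with $m(t)\in\Pk$ for all $t$. No initial or terminal condition is imposed, and $T=+\infty$ is allowed. The density $m$ is positive by the strong maximum principle.

We use the following facts from \cite[Definition 4.1 and Theorem 4.2]{CP}. The maps $\chi$ and $D_x\chi$ are Lipschitz on $\T^d\times\Pk$, the map $\chi$ is monotone, and $D_x\chi(\cdot,\bar m)=D\bar u$. For each $m_0\in\Pk$, equation \eqref{flow} has a unique solution $m$, and $(\chi(\cdot,m(t))-\bar\lambda t,\,m(t))$ solves \eqref{MFG} with $T=+\infty$.

In our examples $H=\frac12|p|^2$ and $F(\cdot,1)=0$. Then $(\bar\lambda,\bar u,\bar m)=(0,0,1)$ and $\chi(\cdot,1)$ is constant, so the monotonicity of $\chi$ gives
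\begin{equation}\label{sign}
\int\chi(x,m)\,d(m-1)\ge0\qquad\forall m\in\Pk .
\end{equation}

\subsection{Preliminary estimates}

We start with the duality inequality of \cite{LL} and the usual entropy estimate.

\begin{Lemma}\label{lem.dual}
For $i=1,2$, let $(u_i,m_i)$ solve \eqref{MFG} with $F(x,m(t))$ replaced by a function $f_i(t,x)$. Then
\begin{align}
-\frac d{dt}\int(u_1-u_2)(m_1-m_2)&\ge\frac1{2\Lambda}\int(m_1+m_2)|Du_1-Du_2|^2+\int(f_1-f_2)(m_1-m_2),\label{dual}\\
\frac d{dt}\Ent(m_1|m_2)&\le-\frac12I(m_1|m_2)+\frac{\Lambda^2}2\int m_1|Du_1-Du_2|^2 .\label{entropy}
\end{align}
\end{Lemma}

\begin{proof}
Let $b_i=H_p(x,Du_i)$ and $R_{ij}=H(x,Du_i)-H(x,Du_j)-b_j\cdot(Du_i-Du_j)$. After integration by parts, the left-hand side of \eqref{dual} equals
$$\int(m_1R_{21}+m_2R_{12})+\int(f_1-f_2)(m_1-m_2),$$
and $R_{ij}\ge|Du_1-Du_2|^2/(2\Lambda)$. The left-hand side of \eqref{entropy} equals
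$$-I(m_1|m_2)-\int m_1(b_1-b_2)\cdot D\log\frac{m_1}{m_2},$$
and we conclude by Young's inequality, since $|b_1-b_2|\le\Lambda|Du_1-Du_2|$.
\end{proof}

The next lemma is the semiconcavity estimate of \cite[Lemma 1.5]{CP}, with the dependence on $K$ made explicit and the terminal data removed. It is needed only for $d\ge4$.

\begin{Lemma}\label{lem.semi}
There is a constant $C$, depending only on $d,\Lambda,\theta,C_H$, such that, if $K\ge2$ and $K(F)\le K$, any solution of \eqref{MFG} satisfies $D^2u(t,x)\le C\sqrt K\,I_d$ for $0<t\le T-1$.
\end{Lemma}

\begin{proof}
By interior Schauder estimates we may differentiate the first equation twice in space. The function $S(t)=\max_{x,\,|\xi|=1}u_{\xi\xi}(t,x)$ is nonnegative and locally Lipschitz. By periodicity, $\|Du(t)\|_\infty\le\sqrt d\,S(t)$. At a time where $S$ is differentiable, and at a maximizer $(x,\xi)$, we have
$$
-S'=-\partial_tu_{\xi\xi}\le-H_{pp}Du_\xi\cdot Du_\xi-2H_{\xi p}\cdot Du_\xi-H_{\xi\xi}+K .
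$$
Since $|Du_\xi|\ge S$ at this point and $\theta<1$, condition \eqref{Htheta} gives
$$
-S'\le-\frac{S^2}{2\Lambda}+C(1+S)^{1+\theta}+K\le-\frac{S^2}{4\Lambda}+C'K .
$$
For $T'<T$, the function $\sqrt{4\Lambda C'K}+4\Lambda/(T'-t)$ satisfies the opposite inequality and blows up at $T'$. Hence it lies above $S$ on $(0,T')$, and we let $T'\to T$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential rate of convergence, uniformly in the coupling}\label{sec.upper}

Given a solution $(u,m)$ of \eqref{MFG}, we define its dissipation by
$$
\cD(t)=\int(m(t)+\bar m)|Du(t)-D\bar u|^2+I(m(t)|\bar m).
$$

\begin{Theorem}\label{thm.upper}
Assume {\rm(H)}, {\rm(F)} and {\rm(M)}, and let $K\ge\max(2,K(F))$. There are $\gamma,C>0$ such that, with $T_*=C\tau_d(K)$, every solution of \eqref{MFG} satisfies
\begin{equation}\label{main}
\Ent(m(t)|\bar m)+\int_t^{t+1}\cD(s)\,ds\le e^{-\gamma(t-T_*)}+e^{-\gamma(T-T_*-t)}\qquad\forall t\in[T_*,T-T_*].
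\end{equation}
The rate $\gamma$ depends only on $d$ and $\Lambda$. If $d\le3$, so does $C$. If $d\ge4$, $C$ depends only on $d$, $\Lambda$, $\theta$, $C_H$ and $\|D^2\bar u\|_\infty$.
\end{Theorem}

For $T=+\infty$ the last term of \eqref{main} is absent. This case covers the ergodic flow, starting from any $m_0\in\Pk$.

\subsection{Estimates for the duality product}

Fix $S\ge1$. For $d\ge5$ we set
$$
\kappa=S^{\frac{d-4}{d+4}},\qquad z_*=S^{\frac4{d+4}},\qquad a=\frac{2d}{(d+2)^2}.
$$
For $z>0$ we define
$$
\omega(z)=\begin{cases}
\min(1,z^{-1/4})&\text{if }d\le3,\\
\min(1,Sz^{-1/2})&\text{if }d=4,\\
\min(1,z^{-1/2})+\kappa\min(z/z_*,\,z_*/z)^a&\text{if }d\ge5 .
\end{cases}
$$
As we shall see, $\omega(z)$ controls the total time during which $\cD$ is of order $z$.

\begin{Proposition}\label{prop.key}
Let $v\in C^2(\T^d)$, let $m$ be a positive $C^1$ probability density, and let $z>0$ satisfy
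$$\int\bar m|Dv|^2+I(m|\bar m)\le z .$$
If $d\ge4$, assume also that $D^2v\le SI_d$. Then, for a constant $C$ depending only on $d$ and $\Lambda$,
$$
\Big|\int v(m-\bar m)\Big|+\Ent(m|\bar m)\le Cz\,\omega(z).
$$
\end{Proposition}

\begin{proof}
In this proof $\|\cdot\|_p$ is the norm of $L^p(\bar m)$. We may assume that $\int v\bar m=0$. Let $g=\sqrt{m/\bar m}$, $\bar g=\int g\bar m\le1$ and $\phi=g-\bar g$. We have $\|D\phi\|_2^2=\frac14I(m|\bar m)$ and $\|\phi\|_2^2=1-\bar g^2$. By Poincar\'e's inequality,
\begin{equation}\label{basic}
\|v\|_{H^1}+\|\phi\|_{H^1}\le Cz^{1/2},\qquad\|\phi\|_2\le C\min(1,z)^{1/2}.
\end{equation}
Jensen's and Sobolev's inequalities give
$$\Ent(m|\bar m)\le d\log\int g^{2+2/d}\,\bar m\le C\log(2+z).$$
Together with \eqref{LSI}, this shows that $\Ent(m|\bar m)\le C\min(z,z^{1/2})$. Next,
$$
\int v(m-\bar m)=2\bar g\int v\phi\,\bar m+\int v\phi^2\,\bar m ,
$$
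and by \eqref{basic} the first term is bounded in absolute value by $C\min(z,z^{1/2})$. As $\min(z,z^{1/2})\le z\omega(z)$, it remains to estimate $Q=\int|v|\phi^2\bar m$.

If $d\le3$, H\"older's inequality and the embedding $H^1\subset L^6$ yield
$$
Q\le\|v\|_6\|\phi\|_6^{1/2}\|\phi\|_2^{3/2}\le Cz^{3/4}\min(1,z)^{3/4}\le Cz\,\omega(z).
$$

If $d=4$, we have $Q\le\|v\|_4\|\phi\|_4\|\phi\|_2\le Cz$. Since $\|Dv\|_\infty\le\sqrt d\,S$, we also have $Q\le\|v\|_\infty\le CS$. These two bounds imply $Q\le Cz\omega(z)$.

Assume now that $d\ge5$, and set $2^*=2d/(d-2)$ and $y=z/z_*$. For any $x_0$, the function $v-\frac S2|x-x_0|^2$ is concave on $\R^d$. The absolute value of a concave function at the center of a ball is at most $C(d)$ times the mean of its absolute value on that ball \cite[Section 6.3]{EG}. Using $H^1\subset L^{2^*}$, we find for $r\le1/2$
$$
|v(x_0)|\le C\big(r^{1-d/2}\|Dv\|_2+Sr^2\big).
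$$
If $v\not\equiv0$, we choose $r=c(\|Dv\|_2/S)^{2/(d+2)}$. This is at most $1/2$ for $c=c(d)$ small, because $\|Dv\|_2\le\sqrt d\,S$. We obtain
\begin{equation}\label{sup}
Q\le\|v\|_\infty\le CS^{\frac{d-2}{d+2}}z^{\frac2{d+2}}=C\kappa z\,y^{-\frac d{d+2}} .
\end{equation}
Since $a\le d/(d+2)$, this settles the case $y\ge1$.

For $y\le1$, let $q=(d+2)/2$ and $\beta=2^*/q=4d/(d^2-4)$. Note that $\beta<1$ because $d\ge5$. By interpolation and \eqref{basic},
$$
\|v\|_q\le\|v\|_{2^*}^\beta\|v\|_\infty^{1-\beta},\qquad
\|\phi\|^2_{2+4/d}\le\|\phi\|_{2^*}^{\frac{2d}{d+2}}\|\phi\|_2^{\frac4{d+2}}\le Cz^{\frac d{d+2}} .
$$
We have $\frac\beta2+\frac d{d+2}=\frac{\beta d}4$ and $z^{d/4}=\kappa z\,y^{(d-4)/4}$. So H\"older's inequality and \eqref{sup} give
$$
Q\le\|v\|_q\|\phi\|_{2+4/d}^2\le C\big(\kappa z\,y^{\frac{d-4}4}\big)^\beta\big(\kappa z\,y^{-\frac d{d+2}}\big)^{1-\beta}=C\kappa z\,y^a ,
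$$
which ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.upper}}

\begin{proof}
It is enough to consider finite $T$. Let $v=u-\bar u+\bar\lambda t$ and
$$
\Psi(t)=2\Lambda^3\int v(t)(m(t)-\bar m)+\Ent(m(t)|\bar m).
$$
We apply Lemma \ref{lem.dual} to $(u,m)$ and $(\bar u-\bar\lambda t,\bar m)$. By \eqref{mono},
\begin{equation}\label{decay}
-\Psi'\ge\tfrac12\cD .
\end{equation}
If $d\ge4$, Lemma \ref{lem.semi} shows that $D^2v\le SI_d$ on $(0,T-1]$, with $S=C\sqrt K\ge1$. This is the only place where $\theta$, $C_H$ and $\|D^2\bar u\|_\infty$ enter. In all dimensions, Proposition \ref{prop.key} then gives
\begin{equation}\label{coerc}
|\Psi|\le C_1\cD\,\omega(\cD)\qquad\text{on }(0,T-1],
\end{equation}
with $C_1=C_1(d,\Lambda)$. At times where $\cD=0$ we have $\Psi=0$.

\medskip
\noindent\emph{Step 1: the set of times with large dissipation.} Let $z_0=1$ if $d\le4$, and $z_0=\kappa^{-1/a}$ if $d\ge5$. Since $\kappa,z_*\ge1$, we have
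\begin{equation}\label{z0}
z_0\le1,\qquad\omega\le2\ \text{ on }(0,z_0],\qquad\log(1/z_0)\le C\tau_d(K).
\end{equation}
For $j\ge0$, let $\omega_j$ be the supremum of $\omega$ on $[2^jz_0,2^{j+1}z_0]$. Summing geometric series, we see that $\sum_j\omega_j$ is at most $C$ if $d\le3$, at most $C(1+\log S)$ if $d=4$, and at most $C(1+\log(1/z_0)+\kappa)$ if $d\ge5$. In each case $\sum_j\omega_j\le C\tau_d(K)$.

Let $E_j=\{t\in(0,T-1]:\ 2^jz_0<\cD(t)\le2^{j+1}z_0\}$. As $\Psi$ is nonincreasing, \eqref{decay} and \eqref{coerc} imply
$$
2^{j-1}z_0|E_j|\le\int_{E_j}(-\Psi')\,dt\le2\sup_{E_j}|\Psi|\le2^{j+2}z_0\,C_1\omega_j .
$$
Hence the set $E=\{t\in(0,T-1]:\ \cD(t)>z_0\}$ has measure at most
$$b:=8C_1\sum_j\omega_j\le C\tau_d(K).$$

\noindent\emph{Step 2: decay of $\Psi$.} On $(0,T-1]\setminus E$ we have $|\Psi|\le2C_1\cD$. On this set, therefore,
$$
|\Psi|\le2C_1\qquad\text{and}\qquad-\Psi'\ge\gamma|\Psi|,\quad\text{where }\gamma=\frac1{4C_1}.
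$$
We will take $T_*\ge b+3$, so we may assume that $T\ge2b+6$. Choose $t_1\in(0,b+1]$ and $t_2\in[T-b-2,T-1]$, both outside $E$, and let $t\in[t_1,t_2]$.

If $\Psi(t)>0$, then $\Psi>0$ on $[t_1,t]$. On this interval $(\log\Psi)'\le0$, and $(\log\Psi)'\le-\gamma$ outside $E$. Thus $\Psi(t)\le2C_1e^{-\gamma(t-t_1-b)}$. If $\Psi(t)<0$, the same argument on $[t,t_2]$ gives $|\Psi(t)|\le2C_1e^{-\gamma(t_2-t-b)}$. So
\begin{equation}\label{Psi}
|\Psi(t)|\le Ce^{2\gamma b}\big(e^{-\gamma t}+e^{-\gamma(T-t)}\big)\qquad\forall t\in[b+1,T-b-2].
\end{equation}

\noindent\emph{Step 3: conclusion.} We integrate \eqref{entropy} between $s$ and $t$, average over $s\in[t-1,t]$ and use \eqref{LSI}. This gives $\Ent(m(t)|\bar m)\le C\int_{t-1}^t\cD$. By \eqref{decay}, the left-hand side of \eqref{main} is then at most $C(\Psi(t-1)-\Psi(t+1))$. In view of \eqref{Psi}, inequality \eqref{main} holds as soon as $T_*\ge2b+C(d,\Lambda)$.
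\end{proof}

\begin{Remark}\rm
For $d\le3$, the only property of $F$ used in the proof is
$$\int(F(x,m(t))-F(x,\bar m))(m(t)-\bar m)\ge0 .$$
So \eqref{main} also holds for local couplings which are nondecreasing in the density, with no growth condition, whenever \eqref{MFG} and \eqref{ergo} are solved classically and (M) holds.

The proof also applies, for $d\le3$, to the system with discount $\delta$, around any stationary solution whose density satisfies (M). Indeed, the discount adds to \eqref{decay} a term $2\Lambda^3\delta\int v(m-\bar m)$, which is bounded by $C\delta\cD$ by Proposition \ref{prop.key}. Hence $-\Psi'\ge\cD/4$ as soon as $\delta\le\delta_0(\Lambda)$.
\end{Remark}

\subsection{Convergence of the feedback of the master equation}

We now give a quantitative form of the convergence of $m^T$ to the ergodic flow, which was obtained in the proof of \cite[Corollary 5.2]{CP}. The constants do not depend on $G$ or $m_0$, and for $d\le3$ they do not depend on $F$.

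\begin{Corollary}\label{cor.master}
In the setting of Theorem \ref{thm.upper}, let $G$ be a monotone terminal cost as in \cite{CP}, and let $m$ be the ergodic flow starting from $m_0\in\Pk$. If the constant $C$ in $T_*$ is enlarged, with the same dependence on the data, then for $T\ge2T_*$
$$
\int_0^{T/2}\!\!\int\big|D_xU(t-T,x,m^T(t))-D_x\chi(x,m(t))\big|^2(m^T+m)\,dx\,dt\le e^{-\gamma(T/2-T_*)} .
$$
\end{Corollary}

\begin{proof}
Let $u=\chi(\cdot,m(t))-\bar\lambda t$, and let $T_*$ be given by Theorem \ref{thm.upper}. By \eqref{main}, there is a time $s\in[T/2,T/2+1]$ at which the dissipations of $(u^T,m^T)$ and $(u,m)$ add up to at most $z=3e^{-\gamma(T/2-T_*)}$. Assume that $T/2\ge T_*+\gamma^{-1}\log(3/z_0)$, so that $z\le z_0$. We apply Proposition \ref{prop.key} at time $s$ to each of the functions $u^T-\bar u$ and $u-\bar u$, with each of the densities $m^T$ and $m$. This gives
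$$\Big|\int(u^T(s)-u(s))(m^T(s)-m(s))\Big|\le Cz .$$
The same product vanishes at time $0$. Integrating \eqref{dual} over $(0,s)$, we bound the left-hand side of the statement by $Cz$. By \eqref{z0}, it suffices to increase $T_*$ by a multiple of $\tau_d(K)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Slow relaxation in dimension at least five}\label{sec.five}

From now on $H=\frac12|p|^2$, and the constants $c,C>0$ depend only on $d$. We fix a probability density $\varrho$ which is the square of a smooth radial function with compact support in $B_1$, and we set $\varrho_\ep=\ep^{-d}\varrho(\cdot/\ep)$. Then
\begin{equation}\label{bump}
\int\frac{|D\varrho_\ep|^2}{\varrho_\ep}\le C\ep^{-2}.
\end{equation}

\begin{Theorem}\label{thm.five}
Let $d\ge5$ and $H=\frac12|p|^2$. For every large $K$ there are an admissible coupling $F$, with $F(\cdot,1)=0$ and $K(F)\le K$, and a smooth positive $m_0\in\Pk$, such that the ergodic flow satisfies
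$$
\|m(t)-1\|_{L^1}\ge1\qquad\text{for }0\le t\le cK^{\frac{d-4}{2d+8}} .
$$
Moreover, $F$ derives from a convex potential which depends on a single moment of $m$.
\end{Theorem}

\begin{proof}
Let $\ep>0$ be small. We take two cutoff functions $\zeta,\varphi$ with values in $[0,1]$, obtained by rescaling fixed smooth functions. The function $\zeta$ equals $1$ on $B_{3\ep}\setminus B_{2\ep}$ and vanishes outside $B_{4\ep}\setminus B_\ep$. The function $\varphi$ equals $1$ on $B_{2\ep}$ and vanishes outside $B_{3\ep}$. Thus
\begin{equation}\label{cutoff}
|D\varphi|^2+|\Delta\varphi|\le C\ep^{-2}\zeta .
\end{equation}
Fix a smooth convex function $\Theta$ which vanishes on $(-\infty,0]$ and satisfies $\Theta'\le1$ and $\Theta(r)\ge r-1$. For a constant $P\ge1$ to be chosen, set
$$
r(m)=\ep^{-d}\int\zeta\,d(m-1),\qquad\cF(m)=P\ep^{-2}\Theta(r(m)),\qquad F(x,m)=P\ep^{-d-2}\Theta'(r(m))\,\zeta(x).
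$$
The potential $\cF$ is convex, with derivative $F$. So $F$ is admissible, $F(\cdot,1)=0$ and $K(F)\le CP\ep^{-d-4}$. Let $m$ be the ergodic flow starting from $m_0=\frac14+\frac34\varrho_\ep$, let $u(t)=\chi(\cdot,m(t))$, and let $h=\ep^{2-d/2}$. Until $P$ is fixed, the constants do not depend on it.

\medskip
\noindent\emph{Step 1: a bound on the cost.} We claim that
\begin{equation}\label{cost}
\int_0^h\Big(\frac12\int m|Du|^2+\cF(m(t))\Big)dt\le C\ep^{-d/2}.
\end{equation}
We compare $m$ with $\tilde m(t)=1+s(t)(\varrho_\ep-1)$, where $s(t)=\frac34(1-t/h)$. This curve joins $m_0$ to $1$ and stays above $1/4$. It is at most $1$ where $\zeta\neq0$, so $\cF(\tilde m(t))=0$.

Let $j=D\Delta^{-1}(\varrho_\ep-1)$. By Sobolev's inequality, $\|j\|_{L^2}\le C\|\varrho_\ep\|_{L^{2d/(d+2)}}\le C\ep^{1-d/2}$. The drift $\tilde b=(D\tilde m-\dot s\,j)/\tilde m$ satisfies $\partial_t\tilde m-\Delta\tilde m+\dive(\tilde m\tilde b)=0$ and, by \eqref{bump},
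$$
\int_0^h\!\!\int\tilde m|\tilde b|^2\le C\big(h\ep^{-2}+h^{-1}\ep^{2-d}\big)\le C\ep^{-d/2}.
$$
From the equations and the convexity of $\cF$, we get
\begin{align*}
\frac d{dt}\int u(m-\tilde m)&=-\frac12\int m|Du|^2-\int F(x,m)(m-\tilde m)-\int\tilde m\Big(\frac12|Du|^2+\tilde b\cdot Du\Big)\\
&\le-\frac12\int m|Du|^2-\cF(m)+\frac12\int\tilde m|\tilde b|^2 .
\end{align*}
The quantity $\int u(m-\tilde m)$ vanishes at $t=0$, and it is nonnegative at $t=h$ by \eqref{sign}. This proves \eqref{cost}.

\medskip
\noindent\emph{Step 2: little mass crosses the shell.} Since $\Theta(r)\ge r-1$, we have $\int\zeta m\le\ep^d(C+\ep^2\cF(m)/P)$. For $t\le h$, \eqref{cost} therefore gives
$$
Z(t):=\int_0^t\!\!\int\zeta m\le C\ep^{2+d/2}\Big(\frac th+\frac1P\Big).
$$
We test the Fokker--Planck equation with $\varphi$. By \eqref{cutoff}, \eqref{cost} and the Cauchy--Schwarz inequality,
$$
\Big|\int\varphi\,(m(t)-m_0)\Big|\le C\ep^{-2}Z(t)+C\big(\ep^{-2}Z(t)\big)^{1/2}\ep^{-d/4}\le C\Big(\frac th+\frac1P\Big)^{1/2}.
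$$
We fix $P$ large and $c$ small so that the right-hand side is at most $1/8$ for $t\le ch$. For these times and $\ep$ small,
$$
\frac12\|m(t)-1\|_{L^1}\ge\int\varphi\,(m(t)-1)\ge\frac34-\frac18-C\ep^d\ge\frac12 .
$$
Finally we choose $\ep$ so that $CP\ep^{-d-4}=K$. Then $h$ is a constant multiple of $K^{(d-4)/(2d+8)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The critical dimension}\label{sec.four}

For $d=4$ the previous construction gives $h=1$. We show that delays of this size can be added up over a geometric sequence of scales.

\begin{Theorem}\label{thm.four}
Let $d=4$ and $H=\frac12|p|^2$. For every large $K$ there are an admissible coupling $F$, with $F(\cdot,1)=0$ and $K(F)\le K$, and a smooth positive $m_0\in\Pk$, such that the ergodic flow satisfies
$$
\|m(t)-1\|_{L^1}\ge c\qquad\text{for }0\le t\le c\log K .
$$
\end{Theorem}

We do not claim that this coupling derives from a potential.

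By a \emph{trajectory} we mean a triple $(u,m,f)$, smooth in space, where $m>0$ and $u,m$ are continuous and piecewise $C^1$ in time, such that
\begin{equation}\label{traj}
-\partial_tu-\Delta u+\tfrac12|Du|^2=f,\qquad\partial_tm-\Delta m-\dive(mDu)=0
\end{equation}
except at finitely many times. These exceptional times are ignored below.

\subsection{From a monotone trajectory to a monotone coupling}

\begin{Lemma}\label{lem.real}
Let $M,T_1\ge1$, and let $(u,m,f)$ be a trajectory on $[0,T_1]\times\T^4$ with $m(t)\in\Pk$ and $\|f(t)\|_{H^6}\le M$. Assume that $(u,m,f)=(0,1,0)$ near $t=T_1$ and that
\begin{equation}\label{pair}
\int(f(t)-f(t'))(m(t)-m(t'))\ge0\qquad\text{for all }t,t' .
\end{equation}
Then for each $\eta\in(0,1)$ there is an admissible coupling $F$, with $F(\cdot,1)=0$ and $K(F)\le CT_1M^2\eta^{-2}$, whose ergodic flow $m'$ starting from $m(0)$ satisfies $\|m'(t)-m(t)\|_{L^1}\le\eta$ on $[0,T_1]$.
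\end{Lemma}

\begin{proof}
Consider the Hilbert space $X=H^{-6}(\T^4)$, its dual $X'=H^6(\T^4)\subset C^2(\T^4)$, and the Riesz map $\mathcal R:X'\to X$. The set $\Pk-1$ is compact in $X$. By \eqref{pair}, the pairs $(m(t)-1,f(t))$ form a monotone subset of $X\times X'$, which contains $(0,0)$. Let $\cA$ be a maximal monotone extension of this set, and let $\cA_\lambda$ be its Yosida approximation, for $\lambda>0$.

We recall from \cite[Chapter II]{Br} that $\cA_\lambda:X\to X'$ is monotone and $\lambda^{-1}$-Lipschitz, and that $\cA_\lambda\mu$ is the unique element $\xi\in X'$ with $\xi\in\cA(\mu-\lambda\mathcal R\xi)$. In particular $\cA_\lambda0=0$. By the monotonicity of $\cA$, for all $\mu\in X$ and all $t$,
$$
\langle\cA_\lambda\mu-f(t),\,\mu-(m(t)-1)\rangle\ge\lambda\,(\cA_\lambda\mu-f(t),\cA_\lambda\mu)_{H^6}\ge-\frac{\lambda M^2}4 .
$$

Let $\Pi_n$ be the projection on the Fourier modes of order at most $n$. The maps $\Pi_n\cA_\lambda\Pi_n$ are monotone and $\lambda^{-1}$-Lipschitz, and they converge to $\cA_\lambda$ uniformly on compact sets. We take $n$ large, mollify at a small scale in the finite dimensional space $\Pi_nX$, and subtract the value at $0$. The resulting map $\mathcal B$ is monotone and $\lambda^{-1}$-Lipschitz, vanishes at $0$, and is as close as we wish to $\cA_\lambda$ on $\Pk-1$. It is a smooth function of finitely many Fourier coefficients, with values in $\Pi_nX'$. Hence $F(\cdot,\nu):=\mathcal B(\nu-1)$ is admissible, $F(\cdot,1)=0$, $K(F)\le C/\lambda$, and we can ensure that
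$$
\int(F(x,\nu)-f(t,x))\,d(\nu-m(t))\ge-\lambda M^2\qquad\forall\nu\in\Pk,\ \forall t.
$$

Let $u'(t)=\chi(\cdot,m'(t))$. The product $\int(u-u')(m-m')$ vanishes at $t=0$, and it is nonnegative at $t=T_1$ by \eqref{sign}. So Lemma \ref{lem.dual}, with $\Lambda=1$, gives
$$
\sup_{t\le T_1}\Ent(m(t)|m'(t))\le\frac12\int_0^{T_1}\!\!\int m|Du-Du'|^2\le\lambda M^2T_1 .
$$
We take $\lambda=\eta^2/(2M^2T_1)$ and apply Pinsker's inequality.
\end{proof}

\subsection{An excursion at one scale}

Our building block is a trajectory in $\R^4$ which moves a fixed amount of mass into $B_\ep$ and then puts it back.

\begin{Lemma}\label{lem.exc}
There are constants $\alpha,P,c,C>0$ with the following property. For each $\ep\in(0,1/4)$ there are $\sigma\in C^\infty_c(B_1)$, $s\in C^1(\R;[0,2])$ and a trajectory $(u,m,f)$ on $\R\times\R^4$, with $m=1+s(t)\sigma$, such that:
\begin{itemize}
\item[(i)] $\int\sigma=0$, $\int|\sigma|=2\alpha$, $\sigma\ge-1/4$, and $\sigma=0$ on $B_{1/2}\setminus B_\ep$.
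\item[(ii)] The support of $s$ is an interval of length at most $C$, on which $s$ increases to a value larger than $1$ and then decreases. Moreover $|\dot s|\le C$, and $|\dot s|\ge c$ when $1/4\le s\le1$.
\item[(iii)] $u$ and $f$ vanish for $|x|\ge1$ and for $t$ outside the support of $s$. We have $\|f(t)\|_{H^6}\le\ep^{-C}$, and $|f(t,x)|\le C|x|^{-6}$ for $|x|>\ep$.
\item[(iv)] $\int f(t)\sigma=\ep^{-2}g(s(t))$, where $g(s)={\bf 1}_{\{s>0\}}+s-P(s-1)_+$.
\end{itemize}
\end{Lemma}

\begin{proof}
Fix a smooth radial probability density $\hat\varrho$ with compact support in $B_1\setminus\overline B_{1/2}$, and $\alpha>0$ such that $\alpha\hat\varrho\le1/4$. Then $\sigma=\alpha(\varrho_\ep-\hat\varrho)$ satisfies (i), and $1+s\sigma\ge1/2$ for $s\in[0,2]$.

Let $j$ be the smooth radial vector field with $\dive j=\sigma$. It is supported in $B_1$, it satisfies $|j|\le C\max(\ep,|x|)^{-3}$, and $|j|=c|x|^{-3}$ on $B_{1/2}\setminus B_\ep$. For $s\in[0,2]$, let $\psi_s$ be the radial function supported in $B_1$ such that $D\psi_s=-j/(1+s\sigma)$. We set
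$$
A(s)=\int\psi_s\sigma=\int\frac{|j|^2}{1+s\sigma},\qquad\mathcal I(s)=4\int\big|D\sqrt{1+s\sigma}\big|^2=\int\frac{s^2|D\sigma|^2}{1+s\sigma}.
$$
The bounds on $j$ and \eqref{bump} give
$$
c\ep^{-2}\le A(s)\le C\ep^{-2},\qquad0\le\mathcal I(s)\le C\ep^{-2}s .
$$
The two powers of $\ep$ agree because $d=4$. Differentiating under the integral sign and using $1+s\sigma\ge1/2$, we also get
$$
|A'|\le A/s,\qquad0\le\mathcal I'\le3\mathcal I/s,\qquad0\le\mathcal I''\le8\mathcal I/s^2 .
$$

Let $V(s)=\mathcal I(s)+\ep^{-2}\big(2s+s^2-P(s-1)_+^2\big)$. We fix $P$, independently of $\ep$, so large that $V$ is concave on $[1,2]$ and $V(2)<0$. Then $V$ has a unique zero $s_+\in(1,2)$, and
$$
V\ge2\ep^{-2}s\ \text{ on }[0,1],\qquad V\ge3\ep^{-2}(s_+-s)\ \text{ on }[1,s_+],\qquad|V'|\le C\ep^{-2}\ \text{ on }[0,2].
$$
Let $s(t)$ solve $\ddot s=\frac12(V/A)'(s)$ with $s(0)=\dot s(0)=0$. It satisfies $A(s)\dot s^2=V(s)$. Since $V'(0)>0$ and $V'(s_+)<0$, it rises to $s_+$ and comes back to $0$ with zero velocity, in time
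$$2\int_0^{s_+}\sqrt{A/V}\,ds\le C .$$
We extend $s$ by $0$ outside this time interval. The estimates above give $\dot s^2\le Cs$, $|\ddot s|\le C$, and (ii).

Now set $m=1+s\sigma$ and $u=-\dot s\,\psi_s-\log m$. Then $\Delta m+\dive(mDu)=\dot s\dive j=\partial_tm$. Using this, we find that the first equation of \eqref{traj} holds with
$$
f=\partial_t(\dot s\,\psi_s)+\frac12\dot s^2|D\psi_s|^2+2\frac{\Delta\sqrt m}{\sqrt m}.
$$
The space derivatives of order at most $6$ of each term are bounded by a fixed power of $1/\ep$. For $\ep<|x|<1$, the function $\sigma$ and its derivatives are bounded independently of $\ep$. In this region $|\psi_s|+|\partial_s\psi_s|\le C|x|^{-2}$ and $|D\psi_s|\le C|x|^{-3}$. This proves (iii).

Finally, $A'=-\int\sigma|D\psi_s|^2$ and $\mathcal I'=-4\int\sigma\,\Delta\sqrt m/\sqrt m$. When $s(t)>0$ we therefore have
$$
\int f\sigma=A\ddot s+\frac12A'\dot s^2-\frac12\mathcal I'=\frac12(V'-\mathcal I')=\ep^{-2}g(s),
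$$
which is (iv).
\end{proof}

\subsection{Proof of Theorem \ref{thm.four}}

One excursion does not satisfy \eqref{pair}, because $g$ decreases for $s>1$. We arrange that each excursion exceeds $1$ only while a much more concentrated one is on its way down. The latter gives the dominant term in \eqref{pair}, with the right sign.

\begin{proof}
Let $W\ge2$ be a large constant and $N$ a large integer. For $k=1,\dots,N$, let $w_k=W^{N+k}$, and let $(\sigma_k,s_k,u_k,f_k)$ be given by Lemma \ref{lem.exc} with $\ep_k=w_k^{-1/2}$. Until $W$ is fixed, the constants depend neither on $W$ nor on $N$.

\medskip
\noindent\emph{Step 1: placing the excursions.} Let $J_k$ be the time interval on which $s_k$ decreases from $1$ to $1/2$. By (ii), $c\le|J_k|\le C$. We translate the excursions in time so that $J_N,J_{N-1},\dots,J_1$ are adjacent, in this order, and cover an interval $[0,T_0]$. Then $cN\le T_0\le CN$. By (ii) again, there is an integer $n_0$, independent of $W$ and $N$, such that the supports of $s_k$ and $s_l$ are at distance larger than $1$ whenever $|k-l|\ge n_0$.

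We work first on the torus $\R^4/L\Z^4$, with $L=3n_0$. We translate the $k$-th excursion in space so that it is centered at
$$
x_k=3k\,e_1+\frac k{4N}\,e_2\pmod{L\Z^4}.
$$
If $k\not\equiv l$ modulo $n_0$, the unit balls centered at $x_k$ and $x_l$ are disjoint. If $k\equiv l$ and $k\ne l$, the distance between $x_k$ and $x_l$ lies in $[1/(4N),1/4]$. In that case, by (i) and for $N$ large, the support of $\sigma_l$ is at distance at least $1/(8N)>\ep_k$ from $x_k$. Hence, by (iii),
\begin{equation}\label{cross}
\Big|\int f_k(t)\sigma_l\Big|\le CN^6 .
\end{equation}
Excursions which take place at the same time have disjoint supports in space. So
$$
u=\sum_ku_k,\qquad m=1+\sum_ks_k\sigma_k,\qquad f=\sum_kf_k
$$
define a trajectory. It equals $(0,1,0)$ for $t\ge T_0+C$. At each $t\in[0,T_0]$ one of the $s_k$ is at least $1/2$, so
\begin{equation}\label{far}
\int|m(t)-1|\ge\alpha\qquad\forall t\in[0,T_0].
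\end{equation}

\noindent\emph{Step 2: monotonicity.} Let $0\le t<t'$. Set $\rho=\min(1,t'-t)$, and write $[\phi]=\phi(t)-\phi(t')$ for any function $\phi$ of time. By (iv),
\begin{equation}\label{sum}
\int[f][m]=\sum_kw_k\,[g(s_k)]\,[s_k]+\sum_{k\ne l}[s_l]\int[f_k]\,\sigma_l .
\end{equation}
A term of the second sum vanishes unless $k\equiv l$ modulo $n_0$ and the supports of $s_k$ and $s_l$ both meet $\{t,t'\}$. This forces $t'-t>1$, hence $\rho=1$. It also forces $t$ to belong to the support of $s_{\max(k,l)}$. Since $\max(k,l)>n_0$, this support precedes that of $s_1$, and so $t<T_0$. By \eqref{cross}, the second sum is therefore at least $-CN^8\rho^2$, and it vanishes if $t\ge T_0$.

If $t\ge T_0$, all the $s_k$ are at most $1$ at both times. As $g$ is increasing on $[0,1]$, the right-hand side of \eqref{sum} is nonnegative.

Otherwise $t\in J_i$ for some $i$. For $k\ge i$ we have $s_k\le1$ at both times, so $[g(s_k)][s_k]\ge[s_k]^2$. Moreover $[s_i]\ge c\rho$: indeed $s_i(t)\ge1/2$, and after time $t$ the function $s_i$ is nonincreasing, with slope at most $-c$ until it reaches $1/4$. For $k<i$ we use $[g(s_k)][s_k]\ge-P[s_k]^2\ge-C\rho^2$. Altogether,
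$$
\int[f][m]\ge\rho^2\Big(c\,w_i-\frac{C\,w_i}{W-1}-CN^8\Big).
$$
We fix $W$ so that $C/(W-1)\le c/2$. Since $w_i\ge W^N$, the right-hand side is nonnegative for all large $N$. This proves \eqref{pair} for nonnegative times.

\medskip
\noindent\emph{Step 3: conclusion.} We return to the unit torus by replacing $(u,m,f)(t,x)$ with $(u,m,L^2f)(L^2t,Lx)$. This preserves \eqref{traj} and \eqref{pair}, and $m(t)$ becomes a probability density. We can now apply Lemma \ref{lem.real} with $T_1\le CN$, $M\le e^{CN}$ and $\eta=\alpha L^{-4}/2$. It provides an admissible coupling with $F(\cdot,1)=0$ and $K(F)\le e^{C_2N}$, for a constant $C_2$. By \eqref{far}, its ergodic flow starting from $m(0)$ stays at $L^1$ distance at least $\eta$ from $1$ up to time $T_0/L^2\ge cN$. Given $K$, we take for $N$ the integer part of $C_2^{-1}\log K$.
\end{proof}

We end by putting the three theorems together. For $H=\frac12|p|^2$ and $\eta>0$, let $\mathsf T_\eta(K)$ be the infimum of the times $t_0\ge0$ such that $\|m(t)-1\|_{L^1}\le\eta$ for all $t\ge t_0$, for the ergodic flow starting from any $m_0\in\Pk$ and for any admissible $F$ with $F(\cdot,1)=0$ and $K(F)\le K$.

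\begin{Corollary}
Let $d\ge1$. For every sufficiently small $\eta>0$ there are $c,C_\eta>0$ such that, for all large $K$,
$$
c\,\tau_d(K)\le\mathsf T_\eta(K)\le C_\eta\,\tau_d(K).
$$
\end{Corollary}

\begin{proof}
The upper bound follows from Theorem \ref{thm.upper} and Pinsker's inequality. For $d\ge4$ the lower bound is given by Theorems \ref{thm.five} and \ref{thm.four}. For $d\le3$ it is enough to take $F=0$ and a Dirac mass for $m_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BM} M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, \emph{J. Econom. Theory} 40 (1986), 26--39.

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Ann. of Math. Studies 201, Princeton University Press, 2019.

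\bibitem{CLLP1} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games, \emph{Netw. Heterog. Media} 7 (2012), 279--301.

\bibitem{CLLP2} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games with a nonlocal coupling, \emph{SIAM J. Control Optim.} 51 (2013), 3558--3591.

\bibitem{CMY} P. Cardaliaguet, R. Maillet, W. Yan, On the long-time behavior of mean field game systems with a common noise, arXiv:2509.17443.

\bibitem{CP} P. Cardaliaguet, A. Porretta, Long time behavior of the master equation in mean field game theory, \emph{Anal. PDE} 12 (2019), 1397--1453. Statements are numbered as in arXiv:1709.04215.

\bibitem{CZ} R. Carmona, C. Zeng, Leveraging the turnpike effect for mean field games numerics, arXiv:2402.18725.

\bibitem{CCDE} A. Cecchin, G. Conforti, A. Durmus, K. Eichinger, The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions, arXiv:2409.09193.

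\bibitem{CCF} L. Chizat, M. Colombo, X. Fern\'andez-Real, Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions, arXiv:2507.12385.

\bibitem{CD} M. Cirant, N. De Bernardi, The local turnpike property in mean field control and games with quadratic Hamiltonian, arXiv:2511.18923.

\bibitem{CiP} M. Cirant, A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021); arXiv:2101.09965.

\bibitem{EJP} O. Ersland, E. R. Jakobsen, A. Porretta, Long time behaviour of mean field games with fractional diffusion, arXiv:2505.06183.

\bibitem{EG} L. C. Evans, R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--251.

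\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{Po} A. Porretta, On the turnpike property for mean field games, \emph{Minimax Theory Appl.} 3 (2018), 285--312.

\bibitem{TC} \emph{Turnpike-type chaoticity for mean field control problems}, preprint, arXiv:2612.50142.

\bibitem{WC} G. Wang, L. Chizat, Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games, preprint, 2026.

\end{thebibliography}

\end{document}
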